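# How Short Can the Bessel-Ratio Certificate Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

What is needed to certify the second-order approximation of the Bessel ratio used in von Mises–Fisher learning? Peng et al. bound its error by $1/(4\nu^3)$ on the whole nonnegative axis for $\nu\ge10/9$, using barriers for a nonlinear error equation. We give a shorter proof. The error satisfies a linear equation whose damping coefficient is at least $2\nu$ and whose right-hand side has magnitude at most $1/(2\nu^2)$. At a point of largest error, the theorem follows by dividing these two bounds. The argument needs no barriers, case distinctions, or asymptotic expansions. A short addendum lowers the constant to $1/(3\sqrt3)$ and covers every $\nu>0$.

## 1 Introduction

Gradients of von Mises–Fisher (vMF) objectives contain the ratio $I_{\nu+1}/I_\nu$ of modified Bessel functions. Peng et al. (2026a) replace this ratio by an elementary formula and follow the resulting error into losses, probabilities, and gradients. Their learning-level guarantees take a bound on the ratio error as input. The uniform bound is supplied by the one theorem of their paper, the *uniform primitive allowance* (Theorem 6), which is the result we reprove.

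Their proof expands the Riccati equation about the approximation and traps the error between two constant barriers. A companion paper obtains the weaker bound $\nu^{-3}$ by the same method (Peng et al., 2026b). We know of no other proof. The expansion leaves a term quadratic in the error, and the barriers must leave room to absorb it.

This suggests a question: **can the allowance be read directly from the error equation?** It can, if the difference of squares in that equation is factored. The unknown ratio then appears in a coefficient, where only its positivity matters. The linear equation obtained in this way already occurs in Peng et al. (2026a, Appendix H.1), who use it for a separate pointwise envelope. We combine it with the classical maximum principle and a short residual estimate in Liouville–Green variables.

This note contributes:

1. A complete proof of the allowance $1/(4\nu^3)$ for all $\nu\ge1$, including the computation of the residual.
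2. An extension to all $\nu>0$ with a smaller constant.

## 2 Problem Setup

For $\nu>0$ and $x\ge0$, write $s=\sqrt{\nu^2+x^2}$. The exact ratio and its approximation are

$$
R_\nu(x)=\frac{I_{\nu+1}(x)}{I_\nu(x)},\qquad
A_{2,\nu}(x)=\frac{x}{\nu+s}-\frac{x}{2s^2}+\frac{x(4\nu^2-x^2)}{8s^5}.
$$

By the power series defining $I_\nu$, the ratio is positive and smooth for $x>0$ and extends continuously by $R_\nu(0)=0$. The only other facts used for the theorem are the derivative formula and Bessel's equation (DLMF, 10.29.2 and 10.25.1):

$$
xI_\nu'=\nu I_\nu+xI_{\nu+1},\qquad x(xI_\nu')'=s^2I_\nu. \tag{1}
$$

## 3 From the Error Equation to the Uniform Allowance

**Theorem 1 (Uniform primitive allowance).** *If $\nu\ge1$ and $x\ge0$, then*

$$
|R_\nu(x)-A_{2,\nu}(x)|\le\frac1{4\nu^3}.
$$

This contains the range $\nu\ge10/9$ of Peng et al. (2026a). The mechanism is that the error $e=A_{2,\nu}-R_\nu$ vanishes at zero and satisfies

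$$
xe'+Ke=g,\qquad K\ge2\nu,\qquad |g|\le\frac1{2\nu^2}.
$$

Where $|e|$ is largest on an interval $[0,X]$, the two terms on the left cannot have opposite signs. Hence $|e|\le|g|/K$ there. Appendix B gives the full proof.

**Corollary 2 (All positive orders).** *If $\nu>0$ and $x\ge0$, then*

$$
|R_\nu(x)-A_{2,\nu}(x)|\le\frac1{3\sqrt3\,\nu^3}.
$$

The corollary is proved in Appendix C and plays no part in the proof of the theorem.

## 4 Discussion and Scope

**What the proof removes.** The table compares Appendix B with the steps that Peng et al. (2026a, Appendix E) need for the constant $1/4$.

| Step | Barrier proof | Present proof |
|---|---|---|
| Error equation | Quadratic | Linear |
| Damping coefficient | Split at $x=2\nu$ and an auxiliary bound, giving a factor $3919/4000$ | Termwise bound $K\ge2\nu$ |
| Uniformity in $x$ | Two exact suprema and rational bounds for $\sqrt3$ and $\sqrt5$ | $\nu^2+x^2\ge2\nu x$ |
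| Origin | Expansions of both functions | $e(0)=0$ |
| Conclusion | Two barrier checks and a first-contact argument | One maximum |

**Learning-level consequences.** The propagation and inversion propositions of Peng et al. (2026a) accept any valid allowance, and we do not reprove them. Substituting Corollary 2 multiplies their uniform score and ratio allowances by $4/(3\sqrt3)\approx0.77$.

**Limits of the result.** The bounds concern exact arithmetic. We do not claim that either constant is optimal. Peng et al. (2026b) report a numerical worst-case error near $0.08\,\nu^{-3}$.

## Reproducibility Statement

Appendices B and C contain every calculation. No step relies on numerical evaluation or computer algebra.

## AI Use Statement

An AI system produced the proofs and the text of this note.

# Supplementary Material

## A Related Work

**Certified vMF primitives.** The closest work is Peng et al. (2026a,b). The residual in Eq. (5) below is theirs, written in another variable and derived afresh. Equation (3) is equivalent to the linear equation in Appendix H.1 of the first paper. There it is integrated to give a pointwise envelope, after a two-case proof that $A_{2,\nu}\ge0$. What we add is that this equation yields the uniform theorem at once, without integration and without knowing the sign of $A_{2,\nu}$.

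**Riccati comparison and maximum principles.** Explicit bounds for Bessel ratios include those of Amos (1974), Ruiz-Antolín and Segura (2016), and Segura and Suzuki (2026). Segura (2024) surveys how such bounds follow from nullclines and residual signs of Riccati equations. Finster and Smoller (2008) estimate the error of approximate Riccati solutions through invariant regions. Bounding a solution by inspecting its equation at an extremum is the standard maximum-principle technique (Protter and Weinberger, 1967).

**Large-order expansions.** Working with the logarithmic derivative and with polynomials in $\nu/s$ is classical in Liouville–Green theory. Our variable is $t=1-(\nu/s)^2$. The polynomials $4-5t$ and $4-18t+15t^2$ below are factors of the first two coefficients in Dunster (2017, Eqs. 5.5–5.6). We use no error estimate from that theory.

## B Proof of the Uniform Allowance

### B.1 A linear equation for the error

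Let $\nu\ge1$ and $e=A_{2,\nu}-R_\nu$. For $x>0$, put

$$
t=\frac{x^2}{s^2}\in(0,1),\qquad w=\frac{t(4-5t)}{8s},\qquad\text{so that}\qquad |w|\le\frac{t}{2s}\le\frac12. \tag{2}
$$

Using $x^2=s^2-\nu^2$ and Eq. (1), write

$$
Y:=\nu+xA_{2,\nu}=s-\frac t2+w,\qquad y:=\nu+xR_\nu=\frac{xI_\nu'}{I_\nu}.
$$

Bessel's equation becomes $xy'+y^2-s^2=0$. Define the residual $\rho=xY'+Y^2-s^2$. Subtract the two equations, substitute $Y-y=xe$, and divide by $x$:

$$
xe'+(1+y+Y)\,e=\frac{\rho}{x}. \tag{3}
$$

Positivity of $R_\nu$ gives $y\ge\nu$, and Eq. (2) gives $Y\ge s-1\ge\nu-1$. Thus

$$
1+y+Y\ge2\nu. \tag{4}
$$

### B.2 The residual

Since $xs'=st$ and $xt'=2t(1-t)$,

$$
xY'=st-t(1-t)+xw',\qquad Y^2-s^2=-st+\frac{t^2}{4}+2sw-tw+w^2.
$$

Because $2sw=t-5t^2/4$, their sum is $\rho=xw'-tw+w^2$. Differentiating $w$ gives $xw'=t(1-t)(4-10t)/(4s)-tw$, and therefore

$$
\rho=\frac{t(4-18t+15t^2)}{4s}+w^2
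=\frac{t}{4s}\left[\,4-15t(1-t)-\Bigl(3t-\frac{4sw^2}{t}\Bigr)\right]. \tag{5}
$$

Both quantities subtracted from $4$ lie in $[0,4]$, since $t(1-t)\le1/4$ and $0\le4sw^2/t\le t/s\le t$. The square bracket thus lies in $[-4,4]$. Using $s^2\ge2\nu x$ and $s\ge\nu$, we get

$$
\frac{|\rho|}{x}\le\frac{t}{xs}=\frac{x}{s^3}\le\frac1{2\nu^2}. \tag{6}
$$

### B.3 Evaluation at a maximum

Fix $X>0$. Since $e$ is continuous and $e(0)=0$, the maximum of $e^2$ on $[0,X]$ is attained at some $\xi\in(0,X]$. Difference quotients from the left show that $e(\xi)e'(\xi)\ge0$. The two terms on the left of Eq. (3) therefore do not have opposite signs at $\xi$. By Eqs. (4) and (6),

$$
2\nu\,|e(X)|\le2\nu\,|e(\xi)|\le\frac{|\rho(\xi)|}{\xi}\le\frac1{2\nu^2}.
$$

This proves Theorem 1. $\square$

## C Extension to All Positive Orders

Appendix B used $\nu\ge1$ only to ensure that $w\ge-1/2$ and $4sw^2/t\le3t$. Both inequalities hold for $\nu\ge1/3$, because $w\ge-1/(8s)$ and $4sw^2/t\le t/s$. In the last step of Eq. (6), use the exact maximum of $x/s^3$, which is $2/(3\sqrt3\,\nu^2)$ and is attained at $x=\nu/\sqrt2$. Appendix B.3 then gives Corollary 2 for $\nu\ge1/3$.

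For $0<\nu<1/3$, a termwise estimate suffices. At fixed $x>0$, the value $I_\nu(x)$ decreases in $\nu>0$ (DLMF, §10.37), so $R_\nu$ and $x/(\nu+s)$ both lie in $[0,1]$. Hence

$$
|e|\le1+\frac{x}{2s^2}+\frac{x}{2s^3}\le1+\frac1{4\nu}+\frac1{4\nu^2}.
$$

It follows that

$$
\nu^3|e|\le\frac1{27}+\frac1{36}+\frac1{12}=\frac4{27}<\frac1{3\sqrt3},
$$

which completes the proof of Corollary 2. $\square$
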